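\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\IG}{\mathrm{IG}}
\newcommand{\ind}{\mathbf{1}}

\title{Asymptotically optimal tests for the inverse Gaussian distribution\\ against first passage alternatives with small drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
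The inverse Gaussian law approximates the time at which a process with drift of order $1/b$ first exceeds a high level $b$. We study how many such passage times are needed to detect the error of this approximation, and which test detects it best. The process may be any concatenation of independent, identically distributed cycles that satisfy a minorization condition and have uniformly integrable fourth moments in space and second moments in time. Lattice-valued passage times are smoothed by uniform noise. We prove that the passage time is within $O(b^{-2})$ in total variation, and $o(b^{-1})$ in Hellinger distance, of a shifted inverse Gaussian law. For sample sizes $n=O(b^2)$ this nonparametric class of alternatives therefore reduces to a single direction, and we compute the power envelope. The detection threshold is $n\asymp b^2$ if the limiting third cumulant of the process is not zero. The weighted $L^2$-type test of Allison, Betsch, Ebner and Visagie, with maximum likelihood estimators and a tuning parameter tending to infinity, is asymptotically uniformly most powerful among locally unbiased tests against the whole class. No fixed tuning parameter has this property. If the tuning parameter is $o(\log n)$, the test remains consistent against all non-degenerate fixed alternatives with finite mean and finite reciprocal mean.
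\end{abstract}

\section{Introduction}\label{sec:intro}

A Brownian motion with positive drift reaches a given level after an inverse Gaussian time \citep{S1915}, and \cite{W1944} obtained the same law as an approximation for cumulative sums. We write $\IG(\mu,\lambda)$, $\mu,\lambda>0$, for the distribution with density
\[
f(x;\mu,\lambda)=\sqrt{\frac{\lambda}{2\pi x^3}}\,\exp\Big(-\frac{\lambda(x-\mu)^2}{2\mu^2x}\Big)\,\ind\{x>0\},
\]
and $\IG(\mu,\lambda,\delta)$ for its translate by $\delta\in\R$. Given independent and identically distributed (iid.) copies $X_1,\dots,X_n$ of a positive random variable $X$, the problem is to test
\[
H_0:\ \PP^X\in\{\IG(\mu,\lambda):\mu,\lambda>0\}.
\]

Many procedures are available. They rest on smooth alternatives \citep{D2001}, on the Laplace transform \citep{HK2002}, on an independence property \citep{BG2015}, or on a ratio of variance estimators \citep{VG2015}. \cite{ABEV2019} start from a characterization by \cite{BE2021}. Put $s_\varphi(x)=\frac12(\varphi+3/x-\varphi/x^2)$. If $\E[X+X^{-1}]<\infty$, then $X\sim\IG(1,\varphi)$ if, and only if,
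\begin{equation}\label{char}
\E\big[s_\varphi(X)\min\{X,t\}\big]=\PP(X\le t),\qquad t>0 .
\end{equation}
With estimators $\widehat\mu_n,\widehat\lambda_n$, with $\widehat\varphi_n=\widehat\lambda_n/\widehat\mu_n$ and $Y_{n,j}=X_j/\widehat\mu_n$, their statistic is
\[
T_{n,a}=\int_0^\infty V_n(t)^2e^{-at}\,\mathrm dt,\qquad
V_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\Big[s_{\widehat\varphi_n}(Y_{n,j})\min\{Y_{n,j},t\}-\ind\{Y_{n,j}\le t\}\Big].
\]
They compare estimators and competing tests by simulation, and they ask for an optimal choice of the tuning parameter $a$.

Such a question needs a class of alternatives, because a test can have appreciable local power in only a few orthogonal directions \citep{J2000}. The origin of the inverse Gaussian law suggests a class: the observations are first passage times, but the unobserved process is only approximately Brownian. It may have jumps, discrete steps, or short-range dependence. This class is infinite-dimensional. We show that, in the regime of small drift, a best test nevertheless exists.

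Let $b\to\infty$ along a sequence. For each $b$ let $(L_k,Z_k)$, $k\ge1$, be iid.\ \emph{cycles}, where $L_k>0$ and $Z_k:[0,L_k]\to\R$ is a c\`adl\`ag path with $Z_k(0)=0$. Their law may depend on $b$. Put
\[
\xi_k=Z_k(L_k),\qquad M_k=\sup_t|Z_k(t)|,\qquad \Theta_k=L_1+\dots+L_k,\qquad S_k=\xi_1+\dots+\xi_k ,
\]
and drop the index for a generic cycle. Define a process $Z$ by $Z(\Theta_{k-1}+t)=S_{k-1}+Z_k(t)$ for $0\le t\le L_k$, and let $\tau_x=\inf\{t:Z(t)>x\}$. We make two assumptions.
\begin{itemize}
\item[(A1)] The variables $M^4+L^2$ are uniformly integrable in $b$, and
\[
\E L\to1,\qquad \E\xi^2\to1,\qquad b\,\E\xi\to\varphi\in(0,\infty),\qquad \E\xi^3-3\,\E[\xi L]\to\kappa\in\R .
\]
\item[(A2)] $L$ and $\xi$ take values in groups $\TT$ and $\G$, each of which is $\R$ or a lattice. If $\TT=h\Z$, then $Z$ is constant on the intervals $[kh,(k+1)h)$. Moreover, $\PP^{(L,\xi)}\ge\varepsilon_0\,\nu_1\otimes\nu_2$ with $\varepsilon_0>0$. Here each $\nu_i$ is uniform on a bounded interval if the corresponding group is $\R$, and on two neighbouring points otherwise. None of $\TT,\G,\varepsilon_0,\nu_1,\nu_2$ depends on $b$.
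\end{itemize}
The first two limits in (A1) fix the units, and $\kappa$ is the limiting third cumulant per unit of time. The observation is
\[
X^{(b)}=\tau_b/b^2\quad\text{if }\TT=\R,\qquad\qquad X^{(b)}=(\tau_b-hU)/b^2\quad\text{if }\TT=h\Z,
\]
where $U$ is independent of $Z$ and uniform on $(0,1)$. We write $\|\cdot\|$ for the total variation norm and $H^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2\le\|P-P'\|$.

\begin{theorem}\label{thm:approx}
Under (A1) and (A2) there are $\mu_b\to1/\varphi$, $\lambda_b\to1$ and $\delta_b$ with $b\,\delta_b\to-\kappa/3$ such that
\[
\big\|\PP^{X^{(b)}}-\IG(\mu_b,\lambda_b,\delta_b)\big\|=O(b^{-2})\qquad\text{and}\qquad
H^2\big(\PP^{X^{(b)}},\IG(\mu_b,\lambda_b,\delta_b)\big)=o(b^{-2}).
\]
\end{theorem}

The idea of correcting the Brownian approximation by moving the level and shifting time is due to \cite{Si1979}, who treated random walks in exponential families. See \cite{A1984} for ruin times and \cite{F1997} for Markov random walks. These results concern Laplace transforms and ruin probabilities. For compound renewal processes with bounded densities and four moments, \cite{M2017} approximates the distribution function with error $O(b^{-2}\log b)$, without restricting the drift. For expansions in boundary problems for random walks see also \cite{B1962} and the recent work of \cite{DTW2026} and \cite{T2026}. The new features of Theorem \ref{thm:approx} are the two strong distances, the rate without a logarithm under four moments, and the class of processes. The Hellinger bound is the one needed in statistics, since it allows us to replace an entire sample of size $b^2$ by a shifted inverse Gaussian sample. A bound of order $b^{-2}$ on distribution functions, or even in total variation, does not allow this.

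From now on $\widehat\mu_n=\overline X_n$ and $\widehat\lambda_n=\big(n^{-1}\sum_jX_j^{-1}-\overline X_n^{\,-1}\big)^{-1}$ are the maximum likelihood estimators. For a sequence $a_n\to\infty$ we consider the scale invariant statistics
\[
T_n^*=\frac{a_n^3\,T_{n,a_n}}{2J(\widehat\varphi_n)},\qquad
D_n=\frac{1}{\sqrt{nJ(\widehat\varphi_n)}}\sum_{j=1}^ns_{\widehat\varphi_n}(Y_{n,j}),\qquad\text{where}\quad J(\varphi)=\frac{3(\varphi+4)}{2\varphi^2}.
\]
The limit null distribution of $T_n^*$ is $\chi^2_1$, so no bootstrap is required. Theorem \ref{thm:opt} concerns samples of $X^{(b)}$ with $\sqrt n/b\to\eta<\infty$. It shows that $T_n^*$ is then asymptotically noncentral $\chi_1^2$ with noncentrality
\[
\Delta^2=\frac{\kappa^2\eta^2(\varphi+4)}{6},
\]
and that no locally unbiased test has larger limiting power against any of these alternatives. If the sign of $\kappa$ is known, the one-sided test based on $D_n$ is asymptotically most powerful among all tests of the same asymptotic level.

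Sections \ref{sec:alt}--\ref{sec:approx} contain the proof of Theorem \ref{thm:approx}. We derive the limit null distribution in Section \ref{sec:null}, prove optimality in Section \ref{sec:opt} and consistency in Section \ref{sec:cons}, and close with open questions in Section \ref{sec:concl}.

\section{First passage alternatives and a change of measure}\label{sec:alt}

We begin with examples.
\begin{enumerate}
\item \emph{L\'evy processes.} Let $Z(t)=Z^0(t)+\varphi t/b$, where $Z^0$ is a centered L\'evy process with unit variance, finite fourth moment and a non-zero Gaussian part. Independent cycle lengths that are uniform on $[\frac12,\frac32]$ give (A1) and (A2) with $\kappa=\E Z^0(1)^3$.
\item \emph{Random walks.} Let the steps be distributed as $\zeta+\varphi/b$, where $\zeta$ is standardized, has a finite fourth moment, and has a density that is bounded below near $0$. Form cycles of one or two steps by tossing a coin. Then (A1) and (A2) hold after a change of units, and the results apply in the original units with $\kappa=\E\zeta^3$.
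\item \emph{Dependent increments.} Compound renewal processes and additive functionals of Markov processes with a recurrent state split into iid.\ cycles. They are covered whenever these cycles, or groups of them, satisfy (A1) and (A2).
\end{enumerate}

In Sections \ref{sec:alt}--\ref{sec:approx} all statements are meant for large $b$, and $C,c$ denote positive constants that do not depend on $b$.

\begin{lemma}\label{lem:trunc}
It suffices to prove Theorem \ref{thm:approx} for cycles with $M\le b/8$ and $L\le b^2$.
\end{lemma}
\begin{proof}
Choose $K\in\G\cap[b/16,b/8]$ and $K'\in\TT\cap[b^2/2,b^2]$. Stop each cycle at time $K'$ and clip its path to $[-K,K]$. By uniform integrability a cycle is altered with probability $o(b^{-4})$. By H\"older's inequality $\E\xi$ changes by $o(b^{-3})$, and (A1) is preserved. So is (A2), because $(L,\xi)$ is unchanged whenever it lies in the support of $\nu_1\otimes\nu_2$.

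Let $N$ be the index of the cycle in which the modified process first exceeds $b$. Wald's identity for the first passage of the modified walk $(S_k)$ over $b$ gives $\E N\le Cb^2$. The two passage times agree unless one of the first $N$ cycles is altered, and this has probability at most $\E N\cdot o(b^{-4})=o(b^{-2})$.
\end{proof}

We assume these bounds until the end of Section \ref{sec:approx}.

\begin{lemma}
There are $\beta=\beta_b$ and $\psi=\psi_b$ with $b\beta\to\varphi$ and $b^2\psi\to\varphi^2/2$ such that $\E e^{-\beta\xi+\psi L}=1$ and $\E[\xi e^{-\beta\xi+\psi L}]=0$.
\end{lemma}
\begin{proof}
The first equation defines a smooth function $\psi(\beta)$. By Taylor's formula,
\[
b^2\big(\E e^{-u\xi/b+yL/b^2}-1\big)\longrightarrow -u\varphi+u^2/2+y
\]
locally uniformly in $(u,y)$. Hence $b^2\psi(u/b)\to u\varphi-u^2/2$ locally uniformly, so $\psi(\cdot)$ has a local maximum at some $\beta$ with $b\beta\to\varphi$. The condition $\psi'(\beta)=0$ is the second equation.
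\end{proof}

Under $\Q$ let the cycles be iid.\ with density $e^{-\beta\xi+\psi L}$ relative to their original law, and write $\E_0$ for the expectation. This density lies in $[c,C]$ and tends to $1$ in probability. Thus (A2) holds under $\Q$ with a new $\varepsilon_0$. Moreover $\E_0\xi=0$, $\E_0[M^4+L^2]\le C$, and
\[
m=\E_0L\to1,\qquad v=\frac{\E_0\xi^2}{m}\to1,\qquad \kappa_b=\frac{\E_0\xi^3-3v\,\E_0[\xi L]}{m}\to\kappa .
\]
For $x\ge0$ put
\[
N_x=\min\{k\ge1:S_{k-1}+\sup Z_k>x\},\qquad \sigma_x=\min\{k\ge1:S_k>x\},\qquad R_x=S_{N_x}-x .
\]
Then $N_x\le\sigma_x<\infty$ almost surely, $0\le\Theta_{N_x}-\tau_x\le L_{N_x}$, and $|R_x|\le2M_{N_x}\le b/4$. Throughout we use the notation
\[
q=q_0+i\omega,\qquad q_0=\psi/2,\qquad \omega\in\R,\qquad r=|q|^{1/2},\qquad z=rb\ge c ,
\]
and we define
\[
u_q(x)=\E_0\exp\big(\beta R_x-\psi(\Theta_{N_x}-\tau_x)-q\tau_x\big).
\]
This function is bounded by $C$. The likelihood ratio of the first $N_b$ cycles is $\exp(\beta S_{N_b}-\psi\Theta_{N_b})$, so
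\begin{equation}\label{lr}
\E\, e^{(q_0-i\omega)\tau_b}=e^{\beta b}u_q(b).
\end{equation}
We also note that
\begin{equation}\label{kill}
\sum_{k\ge0}\E_0e^{-q_0\Theta_k}=\big(1-\E_0e^{-q_0L}\big)^{-1}\le Cb^2 .
\end{equation}

We need two classical facts about the centered walk $(S_k)$. The inequality of \cite{FN1971} with four moments, combined with Etemadi's maximal inequality, gives
\begin{equation}\label{fn}
\Q\Big(\max_{j\le k}S_j>y\Big)\le Cky^{-4}+Ce^{-cy^2/k},\qquad y>0,\ k\ge1 .
\end{equation}
The second fact is the central limit theorem in total variation. We include the proof because we need uniformity in $b$.

\begin{lemma}\label{lem:clt}
Let $G_k$ be the measure on $\G$ that has the $\mathcal N(0,k\E_0\xi^2)$ density with respect to Lebesgue measure or, for a lattice, with respect to counting measure times the span. Then $\|\Q^{S_k}-G_k\|\le Ck^{-1/4}$.
\end{lemma}
\begin{proof}
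Write $\Q^\xi=\varepsilon_0\nu_2+(1-\varepsilon_0)\nu'$ and expand the $k$-th convolution power. The terms with fewer than two factors $\nu_2$ have mass $O(e^{-ck})$. The Fourier transform of the rest is bounded by $k^2|\widehat\nu_2|^2(1-\varepsilon_0+\varepsilon_0|\widehat\nu_2|)^{k-2}$. The integral of this bound over the dual group, outside a small fixed interval $[-t_0,t_0]$, is $O(e^{-ck})$. On $[-t_0,t_0]$ the transform differs from the Gaussian one by at most $Ck|t|^3e^{-ckt^2}+Ce^{-ck}$. By Fourier inversion the two densities differ by at most $C/k$. Integrate this over $[-k^{3/4},k^{3/4}]$ and use Chebyshev's inequality outside.
\end{proof}

\section{Estimates for the embedded random walk}\label{sec:walk}

The first lemma bounds the time that the walk spends near the level.

\begin{lemma}\label{lem:green}
For $x,y\ge0$ and every functional $g\ge0$ of a cycle, with value $g_k$ on the $k$-th cycle,
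\begin{align}
\E_0\sum_{0\le k<\sigma_x}\ind\{x-S_k\le y\}&\le C(1+y)^2,\label{green}\\
\E_0\sum_{k=1}^{\sigma_x}g_k\,\ind\{M_k\ge x-S_{k-1}\}&\le C\,\E_0\big[(1+M)^2g\big].\label{last}
\end{align}
In particular, $\E_0R_x^2+\E_0L_{N_x}\le C$.
\end{lemma}
\begin{proof}
By the Berry--Esseen theorem there is an integer $\ell\le C(1+y)^2$ with $\Q(S_\ell>y)\ge1/4$. If $k<\sigma_x$ and $x-S_k\le y$, then $\sigma_x\le k+\ell$ with conditional probability at least $1/4$. At most $\ell$ indices satisfy $k<\sigma_x\le k+\ell$, so the left side of \eqref{green} is at most $4\ell$. The $k$-th cycle is independent of the preceding ones, which gives \eqref{last}. The indicator in \eqref{last} equals one for $k=N_x$, and we take $g=M^2+L$.
\end{proof}

Put $\Gamma=(b+\G)\cap[0,\infty)$ and $\varrho(x)=\E_0R_x$.

\begin{lemma}\label{lem:over}
There is $\rho=\rho_b$ with $|\rho|\le C$ such that $|\varrho(x)-\rho|\le C/(1+x)$ for all $x\in\Gamma$.
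\end{lemma}
\begin{proof}
The function $\varrho$ is bounded by $C$. Let $\operatorname{osc}(y)$ be its oscillation on $\Gamma\cap[y,\infty)$. It suffices to show that $\operatorname{osc}(y)\le C/y$ for $y\ge16$. For a finite stopping time $\sigma$, the Markov property and the Cauchy--Schwarz inequality give
\begin{equation}\label{markov}
\big|\varrho(x)-\E_0[\varrho(x-S_\sigma);\ \sigma<N_x]\big|\le C\,\Q(N_x\le\sigma)^{1/2}.
\end{equation}

First let $x\in\Gamma$, $x\ge y$, and $\sigma=\sigma_{x-y}$. Apply \eqref{last} at the level $x-y$ with $g=\ind\{M\ge t\}$, for which the right side is at most $Ct^{-2}$ if $t\ge1$. The choice $t=y$ gives $\Q(N_x\le\sigma)\le Cy^{-2}$. The choice $t=\sqrt y$ gives $\Q(x-S_\sigma<y-\sqrt y)\le C/y$. By \eqref{markov}, $\varrho(x)$ is thus within $C/y$ of an average of values of $\varrho$ on $I_y=\Gamma\cap[y-\sqrt y,y]$.

Next let $x,x'\in I_y$ and $k=\lceil y^{3/2}\rceil$. By \eqref{fn} and Markov's inequality, outside an event of probability $Cy^{-2}$ we have $S_j\le y/4$ and $M_j\le y/4$ for all $j\le k$. Then $k<N_x$ and $x-S_k\ge y/2$. Let $\widetilde\varrho$ agree with $\varrho$ on $\Gamma\cap[y/2,\infty)$, and let it equal a fixed one of these values elsewhere. By \eqref{markov}, $\varrho(x)=\E_0\widetilde\varrho(x-S_k)+O(1/y)$, and likewise for $x'$. Therefore
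\[
|\varrho(x)-\varrho(x')|\le\operatorname{osc}(y/2)\,\big\|\Q^{S_k}-\Q^{S_k+x-x'}\big\|+C/y .
\]
Since $x-x'\in\G$ and $|x-x'|/\sqrt k\le y^{-1/4}$, Lemma \ref{lem:clt} shows that the norm is at most $1/4$ for $y\ge y_0$, where $y_0$ does not depend on $b$.

The two steps give $\operatorname{osc}(y)\le\frac14\operatorname{osc}(y/2)+C/y$ for $y\ge y_0$. By iteration, $y\operatorname{osc}(y)\le C$.
\end{proof}

The next lemma provides decay in the frequency $\omega$, uniformly over functions of the position at passage. The reason for the decay is that the walk has overlapping distributions at two times at which the phases $e^{-i\omega\Theta_k}$ are nearly opposite.

\begin{lemma}\label{lem:smooth}
Let $\sigma=\sigma_{b/2}$. There is $r_0>0$ such that, for $r\le r_0$ and every bounded measurable function $g$,
\[
\big|\E_0\big[e^{-q\Theta_\sigma}g(S_\sigma)\big]\big|\le C\|g\|_\infty\big(e^{-c\sqrt z}+b^{-2}z^{-3/2}\big).
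\]
\end{lemma}
\begin{proof}
We may assume that $\|g\|_\infty=1$ and that $z\ge z_0$ for a large constant $z_0$. Then $q_0\le Cr^2/z^2$ and $|\omega|\ge r^2/2$. Put $\ell=\lceil\pi/(m|\omega|)\rceil\asymp r^{-2}$. For $j=1,2$,
\[
\E_0\big|e^{-q\Theta_{j\ell}}-(-1)^j\big|\le j\ell mq_0+|\omega|\,\E_0|\Theta_{j\ell}-j\ell m|+jm|\omega|\le C(z^{-2}+r).
\]
Hence the complex measure $\nu=\frac12\sum_{j=1}^2\E_0[e^{-q\Theta_{j\ell}};S_{j\ell}\in\cdot\,]$ satisfies
\[
\|\nu\|\le\tfrac12\big\|\Q^{S_{2\ell}}-\Q^{S_\ell}\big\|+C(z^{-2}+r)\le\tfrac34
\]
if $z_0$ is large and $r_0$ is small. Here we used Lemma \ref{lem:clt} and $\|\mathcal N(0,2)-\mathcal N(0,1)\|<1$.

Let $G(y)$ be the expectation in the lemma for the walk started at $y$, with $G=g$ on $(b/2,\infty)$. Then $|G|\le1$. Let $K$ be a sum of $k=\lceil\sqrt z\,\rceil$ independent variables that are uniform on $\{\ell,2\ell\}$ and independent of the cycles. The Markov property on $\{K<\sigma\}$ gives
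\[
|G(0)|\le\big|\E_0\big[e^{-q\Theta_K}G(S_K)\big]\big|+2\,\Q(\sigma\le2k\ell).
\]
The first term equals $|\int G\,\mathrm d\nu^{*k}|\le(3/4)^k$. Since $2k\ell\le Cb^2z^{-3/2}$, inequality \eqref{fn} bounds the second by $Cb^{-2}z^{-3/2}+Ce^{-cz^{3/2}}$.
\end{proof}

\section{The shifted inverse Gaussian approximation}\label{sec:approx}

With the principal branch of the square root, put
\[
\gamma=\sqrt{\frac{2q}{v}}-\frac{\kappa_b\,q}{3v^2},\qquad \overline u_q(x)=e^{\beta\rho-\gamma(x+\rho)} .
\]
After decreasing $r_0$ we have $|\gamma|\le Cr$, $\operatorname{Re}\gamma\ge cr$ and $|\gamma\rho|\le1/2$ for $r\le r_0$. The definitions of $v$ and $\kappa_b$ make the terms of order $r^2$ and $r^3$ cancel in
\[
\tfrac12\gamma^2\,\E_0\xi^2+\tfrac16\gamma^3\,\E_0\xi^3-q\,\E_0L-q\gamma\,\E_0[\xi L]=O(r^4).
\]
Suppose that a smooth function $F$ satisfies $F^{(j)}(y)=(-\gamma)^jF(y)$ for $j\le3$ at a point $y$, and that $|F^{(j)}|\le Kr^j$ on $[y-b/8,y+b/8]$ for $0\le j\le4$. Then
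\begin{equation}\label{taylor}
\big|\E_0\big[e^{-qL}F(y-\xi)\big]-F(y)\big|\le CKr^4 .
\end{equation}
To see this, write $e^{-qL}=1-qL+O(r^4L^2)$. Expand $F(y-\xi)$ to third order in the term with the factor $1$, and to first order in the term with the factor $qL$. The remainder is at most $CKr^4(\xi^4+L\xi^2+L^2)$.

We first approximate $u_q$ with an error that grows with the frequency.

\begin{lemma}\label{lem:weak}
For $r\le r_0$ and $x\in\Gamma$ with $x\ge b/4$ we have $|u_q(x)-\overline u_q(x)|\le C\min\{1,b^{-2}z^4\}$.
\end{lemma}
\begin{proof}
Both functions are bounded, so only the second bound needs proof. Write $N=N_x$, $R=R_x$ and
\[
A=\E_0e^{-q\Theta_N},\qquad B=\E_0\big[e^{-q\Theta_N}(R-\rho)\big].
\]
We claim that $|B|\le Cr^2b$. Insert $e^{-q\Theta_N}=1+\sum_{k=1}^N(e^{-q\Theta_k}-e^{-q\Theta_{k-1}})$, where the $k$-th difference is bounded by $r^2L_ke^{-q_0\Theta_{k-1}}$. The leading $1$ contributes $|\varrho(x)-\rho|\le C/b\le Cr^2b$. The term $k=N$ contributes at most $Cr^2b\,\E_0L_N\le Cr^2b$. On $\{k<N\}$, the conditional expectation of $R-\rho$ given the first $k$ cycles is $\varrho(x-S_k)-\rho$. By Lemma \ref{lem:over} its modulus is at most
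\[
\frac{C}{1+x-S_k}\le\frac{C(1+M_k)}{1+x-S_{k-1}} .
\]
As $\E_0[L(1+M)]\le C$, the remaining terms contribute at most
\[
Cr^2\,\E_0\sum_{0\le k<N}\frac{e^{-q_0\Theta_k}}{1+x-S_k}\le Cr^2b .
\]
In the last step we used \eqref{green} on dyadic ranges of $x-S_k\le b$, and \eqref{kill} for $x-S_k>b$. This proves the claim.

Let $\chi$ be a fixed smooth function that equals $1$ on $[0,\infty)$ and $0$ on $(-\infty,-1]$, and put $F(y)=e^{-\gamma y}\chi(ry)$. Then $|F^{(j)}|\le Cr^j$ on $\R$ for $j\le4$, so \eqref{taylor} holds with $K=C$ at every $y\ge0$. Summing it along the walk up to $N$ and using \eqref{kill}, we obtain
\[
\E_0\big[e^{-q\Theta_N}F(-R)\big]=e^{-\gamma x}+O(r^4b^2).
\]
Now $F(-R)=1+\gamma R+O(r^2R^2)$, $\E_0R^2\le C$ and $|\gamma B|\le Cr^3b$. Since $z\ge c$, it follows that
\[
A(1+\gamma\rho)=e^{-\gamma x}+O(b^{-2}z^4).
\]
On the other hand, $u_q(x)=\E_0\big[e^{-q\Theta_N}e^{\beta R+(q-\psi)(\Theta_N-\tau_x)}\big]$. Here $\operatorname{Re}(q-\psi)<0$ and $|q-\psi|=r^2$, so the second exponential is $1+\beta R+O(\beta^2R^2+r^2L_N)$. Therefore
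\[
u_q(x)=A(1+\beta\rho)+\beta B+O(r^2)=e^{-\gamma x}\,\frac{1+\beta\rho}{1+\gamma\rho}+O(b^{-2}z^4).
\]
Finally, $(1+\beta\rho)/(1+\gamma\rho)=e^{(\beta-\gamma)\rho}+O(r^2)$.
\end{proof}

Stopping halfway to the level turns the growth in $z$ into decay.

\begin{lemma}\label{lem:strong}
For $r\le r_0$ we have $|u_q(b)-\overline u_q(b)|\le Cb^{-2}z^{-3/2}$.
\end{lemma}
\begin{proof}
Let $\sigma=\sigma_{b/2}$. Since $M\le b/8$, we have $\sigma<N_b$ and $b-S_\sigma\in\Gamma\cap[3b/8,b/2]$. Hence $u_q(b)=\E_0[e^{-q\Theta_\sigma}u_q(b-S_\sigma)]$. At every $y\ge b/2$, inequality \eqref{taylor} applies to $F=\overline u_q$ with $K=Ce^{-cz}$. Summing up to $\sigma$ and using \eqref{kill} gives
\[
\overline u_q(b)=\E_0\big[e^{-q\Theta_\sigma}\overline u_q(b-S_\sigma)\big]+O(b^{-2}z^4e^{-cz}).
\]
Subtract the two identities. Lemmas \ref{lem:smooth} and \ref{lem:weak} then yield
\[
|u_q(b)-\overline u_q(b)|\le C\min\{1,b^{-2}z^4\}\big(e^{-c\sqrt z}+b^{-2}z^{-3/2}\big)+Cb^{-2}z^4e^{-cz}\le Cb^{-2}z^{-3/2}.\qedhere
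\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
\emph{Step 1: the approximating law.} Put
\[
\lambda=\frac{(b+\rho)^2}{v},\qquad \mu=\sqrt{\frac{\lambda}{2\psi}},\qquad d=-\frac{(b+\rho)\kappa_b}{3v^2},\qquad (\mu_b,\lambda_b,\delta_b)=b^{-2}(\mu,\lambda,d).
\]
These parameters have the asserted limits. Let $c_b=\exp(\beta(b+\rho)-\psi d-\sqrt{2\lambda\psi})$, which tends to $1$, and let $\overline g(t)=c_b\,e^{q_0t}f(t-d;\mu,\lambda)$. The Laplace transform of the inverse Gaussian law shows that, for all real $\omega$,
\[
\int e^{-i\omega t}\,\overline g(t)\,\mathrm dt=e^{\beta(b+\rho)-\sqrt{2\lambda q}-dq}=e^{\beta b}\,\overline u_q(b).
\]
The modulus of this expression is at most $Ce^{-cb\sqrt{|\omega|}}$. By \eqref{lr}, the measure $\Lambda(\mathrm dt)=e^{q_0t}\PP(\tau_b\in\mathrm dt)$ has Fourier transform $e^{\beta b}u_q(b)$. For a small fixed $\omega_0>0$, Lemma \ref{lem:strong} gives
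\begin{equation}\label{low}
\int_{|\omega|\le\omega_0}|u_q(b)-\overline u_q(b)|^2\,\mathrm d\omega\le Cb^{-4}\int_\R(1+b^2|\omega|)^{-3/2}\,\mathrm d\omega\le Cb^{-6}.
\end{equation}

\emph{Step 2: high frequencies.} Let $\Omega=\R$ if $\TT=\R$, and $\Omega=[-\pi/h,\pi/h]$ if $\TT=h\Z$. By (A2) we can attach a mark $I_k\in\{0,1\}$ to each cycle, so that the marked cycles are iid., $\Q(I=1)=\varepsilon_0$, and $(L,\xi)$ has law $\nu_1\otimes\nu_2$ given $I=1$. Put $\ell=\lceil\sqrt b\,\rceil$ and
\[
E=\Big\{\max_{k\le\ell}S_k\le b/2,\quad \sum_{k\le\ell}I_k\ge\varepsilon_0\ell/2\Big\}.
\]
By \eqref{fn} and Hoeffding's inequality, $\Q(E^c)=O(b^{-3})$. Define
\[
\Lambda'(\mathrm dt)=e^{\beta b}\,\E_0\big[e^{\beta R_b-\psi(\Theta_{N_b}-\tau_b)-q_0\tau_b};\ E,\ \tau_b\in\mathrm dt\big].
\]
Without the restriction to $E$ this is $\Lambda$, and the integrand is bounded. Thus $\Lambda'\le\Lambda$ and $\|\Lambda-\Lambda'\|=O(b^{-3})$. On $E$ we have $\ell<N_b$, so the Fourier transform of $\Lambda'$ is
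\[
\widehat{\Lambda'}(\omega)=e^{\beta b}\,\E_0\big[e^{-q\Theta_\ell}u_q(b-S_\ell);\ E\big].
\]
Given $(\xi_k,I_k)_{k\le\ell}$, the lengths $L_1,\dots,L_\ell$ are independent, and those with $I_k=1$ have law $\nu_1$. For $\omega\in\Omega$ with $|\omega|\ge\omega_0$ we conclude that
\[
|\widehat{\Lambda'}(\omega)|\le C\Big|\int e^{-qt}\nu_1(\mathrm dt)\Big|^{\varepsilon_0\ell/2}\le C\min\{1-c,\,C/|\omega|\}^{\varepsilon_0\ell/2}.
\]
Together with \eqref{low} this proves
\begin{equation}\label{l2}
\int_\Omega\big|\widehat{\Lambda'}(\omega)-e^{\beta b}\,\overline u_q(b)\big|^2\,\mathrm d\omega\le Cb^{-6}.
\end{equation}

\emph{Step 3: inversion.} If $\TT=\R$, then by \eqref{l2} and Plancherel's theorem $\Lambda'$ has a density $g$ with $\int(g-\overline g)^2\le Cb^{-6}$. If $\TT=h\Z$, put $g(kh)=\Lambda'(\{kh\})/h$. Poisson's summation formula gives $h\sum_k\overline g(kh)e^{-i\omega kh}=e^{\beta b}\overline u_q(b)+O(e^{-cb})$ on $\Omega$. Parseval's identity then gives $h\sum_k(g(kh)-\overline g(kh))^2\le Cb^{-6}$.

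Let $t^*=b^2t$ in the first case and $t^*=h\lceil b^2t/h\rceil$ in the second. The function $p(t)=b^2e^{-q_0t^*}g(t^*)$ is the density of a part of the law of $X^{(b)}$, and the missing mass is $O(b^{-3})$. With $f_b(t)=f(t-\delta_b;\mu_b,\lambda_b)$, both bounds become
\[
\int e^{2q_0t^*}\big(p(t)-c_bf_b(t^*/b^2)\big)^2\,\mathrm dt\le Cb^{-4}.
\]
The integrand vanishes for $t\le-1$. Moreover $2q_0b^2\to\varphi^2/2$, $|t^*/b^2-t|\le Cb^{-2}$, and $f_b(t)+|f_b'(t)|\le Ce^{-\varphi^2t/4}$. It follows that $\int_{-1}^\infty e^{\varphi^2t/4}(p-c_bf_b)^2\,\mathrm dt\le Cb^{-4}$. The Cauchy--Schwarz inequality gives $\int|p-c_bf_b|\le Cb^{-2}$. Comparing total masses, we find $c_b=1+O(b^{-2})$. This proves the assertion on total variation, and also
\begin{equation}\label{wl2}
\int_{-1}^\infty e^{\varphi^2t/4}\big(p(t)-f_b(t)\big)^2\,\mathrm dt\le Cb^{-4}.
\end{equation}

\emph{Step 4: Hellinger distance.} Fix $\varepsilon\in(0,1)$. On $[\varepsilon,1/\varepsilon]$ the densities $f_b$ are bounded below, and we use $(\sqrt p-\sqrt{f_b})^2\le(p-f_b)^2/f_b$. Elsewhere we use $(\sqrt p-\sqrt{f_b})^2\le|p-f_b|$. For large $b$ both functions vanish on $(-\infty,-\varepsilon]$. By \eqref{wl2} and the Cauchy--Schwarz inequality,
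\[
\int\big(\sqrt p-\sqrt{f_b}\big)^2\le C_\varepsilon b^{-4}+Cb^{-2}\big(\varepsilon+e^{-\varphi^2/(4\varepsilon)}\big)^{1/2},
\]
where $C$ does not depend on $\varepsilon$. The left side is therefore $o(b^{-2})$. The missing mass changes the Hellinger distance by $O(b^{-3/2})$, which completes the proof.
\end{proof}

\begin{remark}
The total variation rate cannot be improved in general. For $\TT=h\Z$ the density of $X^{(b)}$ is a step function with mesh $h/b^2$. On an interval where $|f_b'|\ge c$, it has $L^1$-distance at least $cb^{-2}$ from $f_b$.
\end{remark}

\section{The limit null distribution}\label{sec:null}

By scale invariance it is enough to consider a triangular array whose $n$-th row $X_1,\dots,X_n$ is iid.\ $\IG(1,\varphi_n)$, with $\varphi_n\to\varphi>0$. For $X\sim\IG(1,\varphi)$ the functions
\[
g_1(x)=x-1,\qquad g_2(x)=\varphi\,\frac{(x-1)^2}{x}-1
\]
are centered and orthogonal, with variances $1/\varphi$ and $2$. The scores of the model $\IG(\mu,\lambda,\delta)$ at $(1,\varphi,0)$ are $\varphi g_1$, $-g_2/(2\varphi)$ and $s_\varphi=-f'/f$. Thus the function that appears in \eqref{char} is the score for a shift.

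Integration by parts gives $\E[s_\varphi(X)g(X)]=\E g'(X)$ for polynomials $g$ in $x$ and $1/x$. We also have $\E X^{-2}=1+3/\varphi+3/\varphi^2$ and $\E X^{-3}=1+6/\varphi+15/\varphi^2+15/\varphi^3$. Hence
\[
\E[s_\varphi g_1]=1,\qquad \E[s_\varphi g_2]=-3-\frac3\varphi,\qquad \E s_\varphi^2=\varphi+\frac92+\frac{21}{2\varphi}+\frac{21}{2\varphi^2}.
\]
The component of $s_\varphi$ orthogonal to $g_1$ and $g_2$ is therefore
\begin{equation}\label{eff}
s^*_\varphi=s_\varphi-\varphi g_1+\frac32\Big(1+\frac1\varphi\Big)g_2,\qquad\text{with}\qquad \E\big[s_\varphi^*(X)^2\big]=\frac{3}{2\varphi}+\frac6{\varphi^2}=J(\varphi).
\end{equation}

For fixed $n$, limits of weighted $L^2$-statistics as $a\to\infty$ were studied by \cite{BGH2000} and \cite{HK2002}. We need the limit in which $a$ and $n$ grow together.

\begin{theorem}\label{thm:null}
Under the above array, and for every sequence $a_n\to\infty$,
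\[
D_n=\frac1{\sqrt{nJ(\varphi)}}\sum_{j=1}^ns^*_{\varphi_n}(X_j)+o_\PP(1)\stackrel{\mathcal D}{\longrightarrow}\mathcal N(0,1)\qquad\text{and}\qquad T_n^*=D_n^2+o_\PP(1).
\]
\end{theorem}
\begin{proof}
Put $\widehat s(x)=\frac12(\widehat\lambda_n/\widehat\mu_n^2+3/x-\widehat\lambda_n/x^2)$, so that $s_{\widehat\varphi_n}(Y_{n,j})=\widehat\mu_n\widehat s(X_j)$. With $g_2$ taken at $\varphi_n$, the estimators satisfy
\[
\sqrt n(\widehat\mu_n-1)=\frac1{\sqrt n}\sum_{j=1}^ng_1(X_j),\qquad \sqrt n(\widehat\lambda_n-\varphi_n)=-\frac{\varphi_n}{\sqrt n}\sum_{j=1}^ng_2(X_j)+o_\PP(1).
\]
By the law of large numbers,
\begin{equation}\label{lin}
\frac1{\sqrt n}\sum_{j=1}^n\widehat s(X_j)=\frac1{\sqrt n}\sum_{j=1}^ns_{\varphi_n}(X_j)-\varphi\sqrt n(\widehat\mu_n-1)+\frac{1-\E X^{-2}}2\sqrt n(\widehat\lambda_n-\varphi_n)+o_\PP(1).
\end{equation}
In view of \eqref{eff} this is the representation of $D_n$. Lyapunov's theorem gives the normal limit.

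Since $\min\{y,t\}=t-(t-y)\ind\{y\le t\}$, we have $V_n(t)=t\sqrt{J(\widehat\varphi_n)}\,D_n-U_n(\widehat\mu_nt)$, where
\[
U_n(x)=\frac1{\sqrt n}\sum_{j=1}^n\big[\widehat s(X_j)(x-X_j)+1\big]\ind\{X_j\le x\}.
\]
Let $U_n^0$ be the same sum with $s_{\varphi_n}$ in place of $\widehat s$. Its summands are centered, by integration by parts. All positive and negative moments of $X_j$ are bounded in $n$, and $\ind\{X_j\le x\}\le(x/X_j)^k$ for every $k\ge0$. Hence $\E U_n^0(x)^2\le Cx^4$ for all $x>0$. Moreover,
\[
|U_n(x)-U_n^0(x)|\le O_\PP(1)\,\frac xn\sum_{j=1}^n(1+X_j^{-2})\ind\{X_j\le x\}.
\]
The factor $O_\PP(1)$ does not depend on $x$, and the other factor has second moment at most $Cx^4$. On the event $\frac12\le\widehat\mu_n\le2$ we obtain
\[
a_n^3\int_0^\infty U_n(\widehat\mu_nt)^2e^{-a_nt}\,\mathrm dt\le2a_n^3\int_0^\infty U_n(x)^2e^{-a_nx/2}\,\mathrm dx=O_\PP(a_n^{-2}).
\]
The claim follows from $\int_0^\infty t^2e^{-at}\,\mathrm dt=2/a^3$ and the triangle inequality.
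\end{proof}

Thus $D_n$ is a score statistic for the threshold of the three-parameter inverse Gaussian model, for which see \cite{CA1981}.

\section{Contiguous alternatives and optimality}\label{sec:opt}

Fix $\alpha\in(0,1)$, let $\Phi$ be the standard normal distribution function, and put $z_\alpha=\Phi^{-1}(1-\alpha)$. A sequence of tests $\Psi_n:\R^n\to[0,1]$ has \emph{asymptotic level} $\alpha$ if $\limsup\E\Psi_n\le\alpha$ under $\IG(\mu_n,\lambda_n)$ whenever $(\mu_n,\lambda_n)$ converges in $(0,\infty)^2$. We call it \emph{locally unbiased} if, in addition, $\liminf\E\Psi_n\ge\alpha$ under $\IG(\mu_n,\lambda_n,\delta_n)$ whenever also $\sqrt n\,\delta_n$ converges in $\R$. Under these laws a sample contains a non-positive value with probability tending to zero, so the definition of a test on such samples is irrelevant. Competing tests need not be invariant, and they may be tailored to the alternative.

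\begin{theorem}\label{thm:opt}
Assume (A1) and (A2), let $b=b_n$ satisfy $\sqrt n/b\to\eta\in[0,\infty)$, and let $a_n\to\infty$. Let $X_1,\dots,X_n$ be iid.\ copies of $X^{(b)}$, and put
\[
\Delta=\kappa\,\eta\,\sqrt{(\varphi+4)/6}.
\]
\begin{enumerate}
\item[(a)] $D_n\stackrel{\mathcal D}{\longrightarrow}\mathcal N(-\Delta,1)$ and $T_n^*=D_n^2+o_\PP(1)$.
\item[(b)] Every sequence of tests of asymptotic level $\alpha$ satisfies
\[
\limsup_{n\to\infty}\E\,\Psi_n(X_1,\dots,X_n)\le\Phi(|\Delta|-z_\alpha).
\]
The test $\ind\{D_n<-z_\alpha\}$ attains this bound for all alternatives with $\kappa\ge0$, and $\ind\{D_n>z_\alpha\}$ attains it for all alternatives with $\kappa\le0$. Both have asymptotic level $\alpha$.
\item[(c)] Every locally unbiased sequence of tests satisfies
\[
\limsup_{n\to\infty}\E\,\Psi_n(X_1,\dots,X_n)\le\Phi(\Delta-z_{\alpha/2})+\Phi(-\Delta-z_{\alpha/2}).
\]
The test $\ind\{T_n^*>z_{\alpha/2}^2\}$ is locally unbiased and attains this bound for all the alternatives considered.
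\end{enumerate}
\end{theorem}
\begin{proof}
The squared Hellinger distance is subadditive over products, and $n=O(b^2)$. By Theorem \ref{thm:approx}, the law of the sample is therefore within $o(1)$ in total variation of $\IG(\mu_b,\lambda_b,\delta_b)^{\otimes n}$. We may divide the observations by the constants $\mu_b$. This leaves $D_n$ and $T_n^*$ unchanged, and it preserves the two classes of competing tests. So we may assume that the sample comes from $\IG(1,\varphi_n,\delta_n)$, where
\[
\varphi_n=\lambda_b/\mu_b\to\varphi,\qquad \sqrt n\,\delta_n=\sqrt n\,\delta_b/\mu_b\to\delta:=-\kappa\varphi\eta/3 .
\]
Note that $\delta\sqrt{J(\varphi)}=-\Delta$.

The density $f(x-\delta;\mu,\lambda)$ is smooth in all three parameters for every $x$, because $f$ vanishes to infinite order at $0$. Its Fisher information is finite and continuous, and it is non-singular by \eqref{eff}. The model is thus regular, and it is locally asymptotically normal uniformly on compact parameter sets \citep[Propositions 2.1.1 and 2.1.2]{BKRW1993}. In particular, $\IG(1,\varphi_n,\delta_n)^{\otimes n}$ is contiguous to $\IG(1,\varphi_n)^{\otimes n}$, with log-likelihood ratio
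\[
\frac{\delta}{\sqrt n}\sum_{j=1}^ns_{\varphi_n}(X_j)-\frac{\delta^2}2\,\E s_\varphi^2+o_\PP(1).
\]
Since $\E[s_\varphi s_\varphi^*]=J(\varphi)$, Theorem \ref{thm:null} and Le Cam's third lemma give (a). The same argument applies to any convergent sequence $\sqrt n\,\delta_n$. This proves the assertions about the level, the local unbiasedness and the limiting power of the three particular tests.

For the upper bounds consider the parameters
\[
\vartheta_n(t)=(1,\varphi_n,\delta_n)+(t-1)\,\delta_n\,\big(-1,\,-3(\varphi+1),\,1\big),\qquad t\in\R .
\]
Then $\vartheta_n(1)$ is the alternative and $\vartheta_n(0)$ belongs to $H_0$. The score in the direction $(-1,-3(\varphi+1),1)$ is $s^*_\varphi$. By local asymptotic normality, the experiments $\{\IG(\vartheta_n(t))^{\otimes n}\}_t$ converge to $\{\mathcal N(-t\Delta,1)\}_t$.

Choose a subsequence along which the power of $\Psi_n$ at $t=1$ tends to its upper limit and the power converges at every rational $t$. The limit is the power function of a test in the Gaussian experiment \citep[Theorem 15.1]{V1998}. It is at most $\alpha$ at $t=0$, so the Neyman--Pearson lemma gives (b). In case (c) it is also at least $\alpha$ at all rational $t$, and hence at all real $t$ by continuity. For $\Delta\ne0$ the bound in (c) is the power of the uniformly most powerful unbiased test for a normal mean. For $\Delta=0$ it follows from (b).
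\end{proof}

By part (b), no test has limiting power above its level if $n=o(b^2)$, or if $n=O(b^2)$ and $\kappa=0$. For $\kappa\ne0$ the limiting power of $T_n^*$ tends to one as $\eta\to\infty$. In that case $b^2$ is the exact order of the sample size at which the inverse Gaussian approximation can be refuted.

We next show that the usual omnibus tests do not reach the bound in (c).

\begin{corollary}\label{cor:fixed}
In the setting of Theorem \ref{thm:opt} let $\Delta\ne0$. Consider a scale invariant test $\ind\{K_n>c_n\}$. Suppose that, under every array as in Section \ref{sec:null} with limit $\varphi$, we have $c_n\to c_0$ in probability and $(K_n,D_n)\stackrel{\mathcal D}{\longrightarrow}(\|\mathcal W\|_{\mathbb B},D)$. Here $\mathbb B$ is a separable Banach space, $(\mathcal W,D)$ is centered Gaussian in $\mathbb B\times\R$, $\PP(\|\mathcal W\|_{\mathbb B}>c_0)=\alpha$, and $\mathcal W$ is not concentrated on a line. Then the limiting power of the test is strictly smaller than that of $T_n^*$.
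\end{corollary}
\begin{proof}
The function $w(x)=\PP(\|\mathcal W\|_{\mathbb B}>c_0\mid D=x)$ is even and satisfies $\E w(D)=\alpha$. It is strictly positive, because $\mathcal W-\E[\mathcal W\mid D]$ is a non-zero Gaussian element independent of $D$. The log-likelihood ratio of $\vartheta_n(1)$ with respect to $\vartheta_n(0)$ is $-\Delta D_n-\Delta^2/2+o_\PP(1)$. The limiting power is therefore
\[
\E\big[w(D)e^{-\Delta D-\Delta^2/2}\big]=e^{-\Delta^2/2}\,\E\big[w(D)\cosh(\Delta D)\big].
\]
Under the constraints $0\le w\le1$ and $\E w(D)=\alpha$, the only maximizer of the right side, up to null sets, is $\ind\{|x|>z_{\alpha/2}\}$.
\end{proof}

The corollary applies to the bootstrap test based on $T_{n,a}$ for every fixed $a$, with maximum likelihood or moment estimators. This follows from Theorem 3.4 of \cite{ABEV2019}, the linear representation in its proof, and their Section 6. It also applies to the Kolmogorov--Smirnov and Cram\'er--von Mises tests with estimated parameters \citep{Du1973}. In all these cases the influence function of the process at $t$ has a single jump, located at $t$, so that the limit process has infinite rank.

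\begin{remark}
The cost of using moment estimators can be made explicit. Suppose a scale invariant statistic has a centered influence function $k$ that is orthogonal to $g_1$ and $g_2$. By Le Cam's third lemma, its Pitman efficiency relative to $D_n$ against our alternatives is the squared correlation of $k(X)$ and $s_\varphi^*(X)$. The function $g_3=g_1^2-(1+3g_1+g_2)/\varphi$ is centered and orthogonal to $g_1$ and $g_2$, with $\E g_3^2=6/\varphi^3$ and $\E[s^*_\varphi g_3]=3/\varphi^2$. The variance ratio statistic of \cite{VG2015} has $k$ proportional to $g_3$. The moment estimator of $\lambda$ adds $-\varphi^2g_3$ to the influence function of $\widehat\lambda_n$. By \eqref{lin}, the correctly standardized version of $D_n$ with moment estimators thus has $k$ proportional to $s^*_\varphi+\frac32(\varphi+1)g_3$. The two efficiencies are
\[
\frac{\varphi}{\varphi+4}\qquad\text{and}\qquad\frac{\varphi(4\varphi+7)^2}{(\varphi+4)(16\varphi^2+28\varphi+9)} .
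\]
At $\varphi=1$ they equal $0.2$ and about $0.46$. Both tend to zero as $\varphi\to0$.
\end{remark}

The exponent four in (A1) cannot be lowered. The random walks in the next result are symmetric apart from the drift, so that $\kappa=0$ whenever the third moment is finite. They can be chosen to have a finite moment of any prescribed order below four.

\begin{proposition}
Consider the random walk of Example 2 in Section \ref{sec:alt} with symmetric $\zeta$, but replace the fourth moment condition by $\PP(\zeta>x)\ge cx^{-p}$ for some $p<4$ and all large $x$. Let $b=\sqrt n$. The test that rejects when $\min_jX_j$ is smaller than $(\log n)^{-2}$ times the sample median has rejection probability tending to zero along every convergent sequence of null parameters. Its power against this alternative tends to one.
\end{proposition}
\begin{proof}
In both cases the sample median converges in probability to a positive constant; under the alternative this follows from Donsker's theorem. Under the null, $n\PP(X_1\le C(\log n)^{-2})\le Cne^{-c(\log n)^2}\to0$.

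Under the alternative put $k=\lfloor b^2/(\log b)^3\rfloor$. For $j\le k$ consider the event that $\zeta_j$ is the first of the variables $\zeta_1,\zeta_2,\dots$ to exceed $2b$ and that $\zeta_1+\dots+\zeta_{j-1}>-b$. These events are disjoint, and each implies $\tau_b\le k$. By Chebyshev's inequality each has probability at least $\frac12\PP(\zeta>2b)$ for large $b$. Hence
\[
n\,\PP\big(X^{(b)}\le(\log b)^{-3}\big)\ge c\,b^{4-p}(\log b)^{-3}\longrightarrow\infty .\qedhere
\]
\end{proof}

\section{A consistency result}\label{sec:cons}

The statistic $D_n$ checks a single moment identity. The statistic $T_n^*$ is locally equivalent to $D_n^2$, but it retains the full characterization \eqref{char} if $a_n$ grows slowly.

\begin{theorem}\label{thm:cons}
Let $a_n\to\infty$ with $a_n=o(\log n)$. Let $X_1,X_2,\dots$ be iid.\ copies of a positive, non-degenerate random variable $X$ with $\E[X+X^{-1}]<\infty$ whose law is not inverse Gaussian. Then $T_n^*\to\infty$ almost surely.
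\end{theorem}
\begin{proof}
We may assume $\E X=1$. Almost surely $\widehat\mu_n\to1$, and both $\widehat\lambda_n$ and $\widehat\varphi_n$ tend to $\varphi=(\E X^{-1}-1)^{-1}\in(0,\infty)$. For each $x>0$ the strong law of large numbers gives
\[
\frac{V_n(x/\widehat\mu_n)}{\sqrt n}=\frac1n\sum_{j=1}^n\big[\widehat s(X_j)\min\{X_j,x\}-\ind\{X_j\le x\}\big]\longrightarrow
V(x):=\E\big[s_\varphi(X)\min\{X,x\}\big]-\PP(X\le x)
\]
almost surely. The function $V$ is right-continuous, and by \eqref{char} it does not vanish identically. So $\int_0^KV(x)^2\,\mathrm dx>0$ for some $K$. By Fubini's theorem and Fatou's lemma, almost surely $T_n^*\ge c\,a_n^3\,n\,e^{-2Ka_n}$ for all large $n$. This tends to infinity.
\end{proof}

\section{Conclusions}\label{sec:concl}

Under (A1) and (A2), a sample of $O(b^2)$ first passage times is asymptotically indistinguishable from a shifted inverse Gaussian sample. To first order, the only feature of the hidden process that a test of fit can detect is its third cumulant. For these alternatives this answers the question of \cite{ABEV2019} about the tuning parameter, and it also settles the choice between their two estimators. One should use maximum likelihood and let $a_n\to\infty$ with $a_n=o(\log n)$. The resulting test has a $\chi_1^2$ limit null distribution, is asymptotically optimal among locally unbiased tests, and is consistent in the sense of Theorem \ref{thm:cons}. This does not conflict with the good performance of moment estimators in their simulations, which concern fixed Weibull, gamma and similar alternatives at small sample sizes.

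All our results are asymptotic, and we have not examined the accuracy of the $\chi_1^2$ approximation or the choice of $a_n$ in small samples. Three theoretical questions remain. The first concerns drifts of larger order than $1/b$, for which the shape parameter tends to infinity. The second is the detection threshold for $\kappa=0$, where we have only shown that $O(b^2)$ observations do not suffice. The third is the form of the best test when the fourth moment is infinite.

\begin{thebibliography}{99}

\bibitem[Allison et~al.(2019)]{ABEV2019}
Allison, J.~S., Betsch, S., Ebner, B., and Visagie, I.~J.~H. (2019). New weighted $L^2$-type tests for the inverse Gaussian distribution. arXiv:1910.14119.

\bibitem[Asmussen(1984)]{A1984}
Asmussen, S. (1984). Approximations for the probability of ruin within finite time. \emph{Scandinavian Actuarial Journal}, 1984:31--57.

\bibitem[Baringhaus and Gaigall(2015)]{BG2015}
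Baringhaus, L. and Gaigall, D. (2015). On an independence test approach to the goodness-of-fit problem. \emph{Journal of Multivariate Analysis}, 140:193--208.

\bibitem[Baringhaus et~al.(2000)]{BGH2000}
Baringhaus, L., G\"urtler, N., and Henze, N. (2000). Weighted integral test statistics and components of smooth tests of fit. \emph{Australian \& New Zealand Journal of Statistics}, 42:179--192.

\bibitem[Betsch and Ebner(2021)]{BE2021}
Betsch, S. and Ebner, B. (2021). Fixed point characterizations of continuous univariate probability distributions and their applications. \emph{Annals of the Institute of Statistical Mathematics}, 73:31--59.

\bibitem[Bickel et~al.(1993)]{BKRW1993}
Bickel, P.~J., Klaassen, C.~A.~J., Ritov, Y., and Wellner, J.~A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press, Baltimore.

\bibitem[Borovkov(1962)]{B1962}
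Borovkov, A.~A. (1962). New limit theorems in boundary problems for sums of independent terms. \emph{Sibirskii Matematicheskii Zhurnal}, 3:645--694.

\bibitem[Cheng and Amin(1981)]{CA1981}
Cheng, R.~C.~H. and Amin, N.~A.~K. (1981). Maximum likelihood estimation of parameters in the inverse Gaussian distribution, with unknown origin. \emph{Technometrics}, 23:257--263.

\bibitem[Denisov et~al.(2026)]{DTW2026}
Denisov, D., Tarasov, A., and Wachtel, V. (2026). Corrected diffusion approximation for random walks conditioned to stay positive. arXiv:2602.18120.

\bibitem[Ducharme(2001)]{D2001}
Ducharme, G.~R. (2001). Goodness-of-fit tests for the inverse Gaussian and related distributions. \emph{Test}, 10:271--290.

\bibitem[Durbin(1973)]{Du1973}
Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \emph{The Annals of Statistics}, 1:279--290.

\bibitem[Fuh(1997)]{F1997}
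Fuh, C.-D. (1997). Corrected diffusion approximations for ruin probabilities in a Markov random walk. \emph{Advances in Applied Probability}, 29:695--712.

\bibitem[Fuk and Nagaev(1971)]{FN1971}
Fuk, D.~Kh. and Nagaev, S.~V. (1971). Probability inequalities for sums of independent random variables. \emph{Theory of Probability and its Applications}, 16:643--660.

\bibitem[Henze and Klar(2002)]{HK2002}
Henze, N. and Klar, B. (2002). Goodness-of-fit tests for the inverse Gaussian distribution based on the empirical Laplace transform. \emph{Annals of the Institute of Statistical Mathematics}, 54:425--444.

\bibitem[Janssen(2000)]{J2000}
Janssen, A. (2000). Global power functions of goodness of fit tests. \emph{The Annals of Statistics}, 28:239--253.

\bibitem[Malinovskii(2017)]{M2017}
Malinovskii, V.~K. (2017). Generalized inverse Gaussian distributions and the time of first level crossing. arXiv:1708.08671.

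\bibitem[Schr\"odinger(1915)]{S1915}
Schr\"odinger, E. (1915). Zur Theorie der Fall- und Steigversuche an Teilchen mit Brownscher Bewegung. \emph{Physikalische Zeitschrift}, 16:289--295.

\bibitem[Siegmund(1979)]{Si1979}
Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. \emph{Advances in Applied Probability}, 11:701--719.

\bibitem[Tarasov(2026)]{T2026}
Tarasov, A. (2026). Asymptotic expansions for random walks conditioned to stay positive with arbitrary endpoints. arXiv:2610.33612.

\bibitem[van~der Vaart(1998)]{V1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press, Cambridge.

\bibitem[Villase\~nor and Gonz\'alez-Estrada(2015)]{VG2015}
Villase\~nor, J.~A. and Gonz\'alez-Estrada, E. (2015). Tests of fit for inverse Gaussian distributions. \emph{Statistics \& Probability Letters}, 105:189--194.

\bibitem[Wald(1944)]{W1944}
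Wald, A. (1944). On cumulative sums of random variables. \emph{The Annals of Mathematical Statistics}, 15:283--296.

\end{thebibliography}

\end{document}
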